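\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf 1}
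\newcommand{\bM}{\mathbf M}
\newcommand{\ii}{\mathrm i}
\newcommand{\TDR}{T_{\operatorname{DR}}}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\allowdisplaybreaks

\begin{document}

\title{Minimal stationary schemes for the normal problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The normal problem is a minimal perturbation of a possibly inconsistent
inclusion $0\in Ax+Bx$. We ask what is needed to solve it when $A$ is firmly
nonexpansive, $B$ is maximally monotone, and the perturbation is unknown.
For affine operators, Moursi recovered a normal solution from one
forward-backward orbit. We show that this is impossible in general.
We then prove that a splitting scheme with constant scalar coefficients that
converges to a normal solution whenever one exists must store at least two
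vectors and call each operator at least twice per iteration. These bounds are
attained, with weak convergence. We determine all schemes attaining them that
make two parallel evaluations of the forward-backward operator and output a
linear function of their state. They form a three-parameter family, in which
the approximate solution is fed back into the sequence that estimates the
perturbation. If this feedback is removed, the output can be unbounded in
$\ell^2$.
\end{abstract}

\section{Introduction}

In this paper
\begin{empheq}[box=\mybluebox]{equation*}
X\text{ is a real Hilbert space,}
\end{empheq}
and we call a pair $(A,B)$ \emph{admissible} if
\begin{empheq}[box=\mybluebox]{equation*}
A\colon X\to X\text{ is firmly nonexpansive and }
B\colon X\rightrightarrows X\text{ is maximally monotone.}
\end{empheq}
Pairs are admissible unless we say otherwise. The forward-backward operator,
its displacement map and its minimal displacement vector are
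\begin{equation}
T:=J_B(\Id-A),\qquad M:=\Id-T,\qquad v:=P_{\overline{\ran}\,M}\,0 .
\end{equation}
When $A+B$ has no zero, Bauschke, Hare and Moursi \cite{BHM14} propose to solve
the \emph{normal problem} instead, that is, to find a point in the set of
\emph{normal solutions}
\begin{equation}
\label{eq:Zv}
Z_v:=\{x\in X\mid v\in Ax+B(x-v)\}.
\end{equation}
They define $v$ through the Douglas--Rachford operator, and Moursi
\cite[Theorem~4.2]{Moursi} proved that $T$ gives the same vector.

If $v$ were known, one could iterate $v+T$. An algorithm that approximates $v$
and a normal solution together was asked for in \cite[Section~3.4]{BHM14}.
For \emph{affine} $A$ and $B$ with $Z_v\neq\varnothing$,
\cite[Corollary~7.4]{Moursi} supplies one:
\begin{equation}
\label{eq:lookahead}
T^nx+n\big(T^{n^2}x-T^{n^2+1}x\big)\to P_{Z_v}x .
\end{equation}

Much of the later work concerns the Douglas--Rachford shadow sequence. It
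converges weakly to a normal solution for two normal cone operators
\cite{BM17} and, under further assumptions, for two subdifferentials
\cite{BM24}; see \cite{CLT26} for feasibility problems with more sets. In
\cite{BM24}, $v$ is split into a part $v_D$ due to the domains and a part $v_R$
due to the ranges, and convergence requires $v_R=0$. In our setting
$\dom A=X$ and hence $v_D=0$, so the case $v\ne0$ is not covered. Rates for
approximating $v$ itself are given in \cite{PR23,Sakabe}. Zurek and Chen
\cite{ZC25} obtain points with a small shifted residual by first estimating the
drift from an orbit and then applying Halpern's iteration, whose coefficients
vary with $n$.

For consistent problems, Ryu \cite{Ryu} began the study of the least memory
(or \emph{lifting}) required by a splitting scheme with constant coefficients,
and of the uniqueness of minimal schemes; see also \cite{MT23,MBG24,ACGN25}.
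The schemes in those papers are \emph{frugal}: they call each operator once per
iteration. We adopt their point of view.

\emph{Our aim is to find the least memory and the least number of calls with
which a scheme with constant coefficients can solve the normal problem, and to
identify schemes that need no more.}

We call a scheme \emph{universal} if its output converges weakly to a point in
$Z_v$, from every starting state, for every admissible pair with
$Z_v\ne\varnothing$ on every real Hilbert space. Our results are as follows.
\begin{itemize}
\item[\bf R1]
In infinite dimensions, the exponent $2$ in \eqref{eq:lookahead} cannot be
lowered (Example~\ref{ex:square}). For nonlinear operators no function of the
orbit can replace \eqref{eq:lookahead}: two convex problems on $\RR^3$ can share
an orbit and have disjoint nonempty sets of normal solutions
(Example~\ref{ex:orbit}).

\item[\bf R2]
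A universal stationary scheme (Definition~\ref{def:scheme}) stores at least two
vectors, calls $A$ at least twice and calls $B$ at least twice per iteration
(Theorem~\ref{thm:lower}). In particular, it cannot be frugal. These bounds are
forced by problems on the real line.

\item[\bf R3]
All three bounds are attained at once. The \emph{coupled iteration}
\begin{equation}
\label{eq:coupled}
\begin{aligned}
x_{n+1}&=x_n-a(Mx_n-My_n),\\
y_{n+1}&=y_n-bMy_n+c(Mx_n-My_n),
\end{aligned}
\end{equation}
with output $x_n$, is universal provided that
\begin{equation}
\label{eq:range}
a>0,\quad b>0,\quad c>0,\quad a+b+c+\sqrt{(a+b+c)^2-4ab}\le3 .
\end{equation}
Moreover, $Mx_n\to v$ whenever $Z_v\ne\varnothing$ (Theorem~\ref{thm:conv}).

\item[\bf R4]
Consider the schemes that store two vectors, evaluate $T$ twice in parallel and
output a linear function of the state. Up to a change of variables, the
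universal ones are exactly those in {\bf R3} (Theorem~\ref{thm:class}). The
least expected condition is $c>0$. The natural choice $b=1$, $c=0$ estimates
$v$ along an ordinary forward-backward orbit and uses the estimate to correct a
second iteration. For every $a>0$, its output can be unbounded in $\ell^2$
although normal solutions exist (Theorem~\ref{thm:feedback}).
\end{itemize}

Section~\ref{s:aux} collects properties of $M$. Sections~\ref{s:orbit},
\ref{s:lower} and \ref{s:coupled} contain {\bf R1}, {\bf R2} and {\bf R3},
respectively. The example in $\ell^2$ is built in Section~\ref{s:feedback}, and
Section~\ref{s:class} completes the proof of {\bf R4}.

\subsection*{Notation}
We write $J_B:=(\Id+B)^{-1}$, and $P_C$ is the projector onto a nonempty closed
convex set $C$. A map $A$ is firmly nonexpansive if
$\norm{Ax-Ay}^2\le\innp{x-y,Ax-Ay}$ for all $x,y$ in its domain. Real matrices
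act on tuples of vectors in $X$ by taking linear combinations, $\one$ is the
column of ones, and $\bM(q^1,\dots,q^m):=(Mq^1,\dots,Mq^m)$. Complex Hilbert
spaces are regarded as real ones. For other terminology see \cite{BC11}.

\section{The displacement map}
\label{s:aux}

\begin{fact}
\label{f:basic}
The following statements are true.
\begin{enumerate}
\item\label{f:convex} $T$ is nonexpansive and $\overline{\ran}\,M$ is convex.
\item\label{f:Zv} $Z_v=\{x\in X\mid Mx=v\}$.
\item\label{f:demi} If $x_n\rightharpoonup x$ and $Mx_n\to v$, then $x\in Z_v$.
\item\label{f:linear} If $L$ is a linear nonexpansive operator on a Hilbert
space and $L^nw-L^{n+1}w\to0$, then $(L^nw)_\nnn$ converges strongly to a fixed
point of $L$.
\item\label{f:ext} A firmly nonexpansive map $A$ from a subset of $\RR^m$ to
$\RR^m$ has a firmly nonexpansive extension to $\RR^m$.
\end{enumerate}
\end{fact}
\begin{proof}
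\ref{f:convex}: See \cite[Proposition~3.4]{Moursi} and \cite{Pazy}.
\ref{f:Zv}: See \cite[Corollary~4.7]{Moursi}.
\ref{f:demi}: Use \ref{f:Zv} and the demiclosedness principle
\cite[Theorem~4.17]{BC11}.
\ref{f:linear}: See \cite[Proposition~5.27]{BC11}.
\ref{f:ext}: Apply Kirszbraun's theorem \cite{Kir} to the nonexpansive map
$2A-\Id$.
\end{proof}

The first inequality below restates the known fact that $T$ is $2/3$-averaged.
The second will allow equality in \eqref{eq:range}.

\begin{lem}
\label{lem:slack}
Let $x,y\in X$ and set
$\sigma:=\sigma(x,y):=\innp{x-y,Mx-My}-\tfrac34\norm{Mx-My}^2$. Then
\begin{equation}
\sigma\ge0\qquad\text{and}\qquad
\norm{Mx-My}^2\le16\big(\sigma+\sqrt\sigma\,\norm{x-y}\big).
\end{equation}
\end{lem}
\begin{proof}
Set $\delta:=x-y$, $p:=Ax-Ay$ and $q:=Mx-My-p$, so that $Tx-Ty=\delta-p-q$.
Since $A$ and $J_B$ are firmly nonexpansive, $\sigma_1:=\innp{p,\delta-p}$ and
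$\sigma_2:=\innp{q,\delta-p-q}$ are nonnegative. Expanding gives
$\sigma=\sigma_1+\sigma_2+\frac14\norm{p-q}^2\ge0$. As
$\norm{\delta-p}\le\norm\delta$, we also have
\[
\norm q^2\le\innp{q,\delta-p}=\sigma_1+\innp{q-p,\delta-p}
\le\sigma+2\sqrt\sigma\,\norm\delta .
\]
Finally, $\norm{p+q}^2\le8\norm q^2+2\norm{p-q}^2\le8\norm q^2+8\sigma$.
\end{proof}

The implication ``$\Rightarrow$'' in the next lemma is contained in
\cite[Proposition~2.5]{BM16}. We use the converse to identify $v$ in examples.

\begin{lem}
\label{lem:ray}
Let $z,w\in X$. Then $[\,w=v$ and $z\in Z_v\,]$ $\Leftrightarrow$
$(\forall t\ge0)$ $M(z-tw)=w$.
\end{lem}
\begin{proof}
``$\Rightarrow$'': Set $u:=M(z-tv)-v$. The projection theorem gives
$\innp{u,v}\ge0$, and Lemma~\ref{lem:slack} gives
$\frac34\norm u^2\le-t\innp{v,u}\le0$.
``$\Leftarrow$'': Let $x\in X$. By Lemma~\ref{lem:slack},
$\innp{x-z+tw,Mx-w}\ge0$. Letting $t\to+\infty$ yields $\innp{w,Mx-w}\ge0$.
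Since $w=Mz\in\ran M$, it follows that $w=v$ and $z\in Z_v$.
\end{proof}

\section{The forward-backward orbit and normal solutions}
\label{s:orbit}

\begin{example}[\bf the exponent in \eqref{eq:lookahead} is optimal]
\label{ex:square}
Suppose that $X=\ell^2(\CC)$, that $A=0$ and that
$B(\xi_k)_{k\ge1}=(\ii\xi_k/\sqrt k)_{k\ge1}$. Then $Z_v=\{0\}$. If
$(m_n)_\nnn$ are nonnegative integers with $\liminf m_n/n^2=0$, then
$\big(T^nx+n(T^{m_n}x-T^{m_n+1}x)\big)_\nnn$ is unbounded for some $x\in X$.
\end{example}
\begin{proof}
The operator $T$ is diagonal with entries $(1+\ii/\sqrt k)^{-1}$. Looking at the
entry $k=m+1$, we find
$\norm{T^m-T^{m+1}}\ge k^{-1/2}(1+1/k)^{-k/2}\ge(3(m+1))^{-1/2}$. Hence
$n\norm{T^{m_n}-T^{m_n+1}}$ is unbounded, while $\norm{T^n}\le1$. The uniform
boundedness principle finishes the proof.
\end{proof}

For nonlinear operators, a drifting iteration can leave the region where $M$
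differs noticeably from $v$ before it has come close to $Z_v$. We state this for
several interacting sequences, as required in Section~\ref{s:class}. For
$\varepsilon>0$ define
\begin{equation}
g_\varepsilon(s,t):=
\begin{cases}
\varepsilon\max\{t,0\}^3/s^2,&\text{if }s\ge1;\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
This is a perspective function restricted to a closed half-plane, so it is
convex, lower semicontinuous and proper.

\begin{lem}
\label{lem:escape}
Suppose that $X=\RR^2$, that $e=(1,0)$, that $A\equiv-e$ and that
$B=\partial g_\varepsilon$. Then $v=-e$ and $Z_v=\RR_+\times\RR_-$. Let
$G\in\RR^{m\times m}$ have positive row sums, let
$\theta\in\left]0,1/2\right]$, and set
\[
q_0^1=\dots=q_0^m:=(1,1),\qquad q_{n+1}:=q_n-G\bM q_n .
\]
If $\varepsilon$ is small enough, then every $q_n^i$ lies in
$\RR\times[1-\theta,1+\theta]$.
\end{lem}
\begin{proof}
We have $Mx+e=(\Id-\prox_{g_\varepsilon})(x+e)$. This vanishes exactly when
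$x+e$ minimizes $g_\varepsilon$, that is, when $x\in\RR_+\times\RR_-$.
Lemma~\ref{lem:ray} now identifies $v$ and $Z_v$. Monotonicity of
$\partial g_\varepsilon$ gives
$\norm{y-\prox_{g_\varepsilon}y}\le\norm{\nabla g_\varepsilon(y)}$ wherever the
gradient exists. Therefore
\begin{equation}
\label{eq:decay}
s>0\text{ and }t\le2\quad\Rightarrow\quad
\norm{M(s,t)+e}\le28\varepsilon/(1+s)^2 .
\end{equation}
Let $b_1,\dots,b_m$ be the row sums of $G$, set $b:=\min_ib_i$ and
$\gamma:=\max_i\sum_j\abs{G_{ij}}$, and choose $\varepsilon$ such that
$28\varepsilon\gamma\sum_{k\ge0}(1+kb)^{-2}\le\theta$. We claim that
\[
q_n^i-(1,1)-nb_ie=-\sum_{k<n}\sum_jG_{ij}(Mq_k^j+e)
\]
has norm at most $\theta$ for all $i$ and $n$. If this holds for all $k<n$, then
\eqref{eq:decay} gives $\norm{Mq^j_k+e}\le28\varepsilon(1+kb)^{-2}$ for $k<n$.
The claim follows by induction.
\end{proof}

\begin{example}[\bf an orbit need not determine any normal solution]
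\label{ex:orbit}
Suppose that $X=\RR^3$ and that $e=(1,0,0)$. Set
$g(s,t,r):=g_\varepsilon(s,t)$ and $H_\pm:=\{(s,t,r)\mid t\pm r\ge1/2\}$, and let
\[
A_\pm:=-e+\Id-P_{H_\pm}=\nabla\big(\tfrac12d_{H_\pm}^2-\innp{e,\cdot}\big),
\qquad B:=\partial g,
\]
where $d_{H_\pm}$ is the distance to $H_\pm$. For small $\varepsilon$, the pairs
$(A_+,B)$ and $(A_-,B)$ have the same forward-backward orbit from $(1,1,0)$ and
the same $v$. Their sets of normal solutions are nonempty and at distance at
least $1$ from each other.
\end{example}
\begin{proof}
Apply Lemma~\ref{lem:escape} with $m=1$, $G=1$ and $\theta=1/2$. The orbit of
$(1,1,0)$ for the pair $(-e,B)$ satisfies $t\ge1/2$ and $r=0$. It thus stays in
$H_+\cap H_-$, where $A_\pm=-e$, so it is also the orbit for both given pairs.
For $(A_\pm,B)$ and $s\ge0$ we have $M(s,0,\pm1)=-e$. By Lemma~\ref{lem:ray},
$v=-e$ and $Z_v\ne\varnothing$. By \eqref{eq:Zv}, a normal solution $(s,t,r)$
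minimizes $\frac12d^2_{H_\pm}+g(\cdot+e)$, whose minimum is $0$. Hence it lies in
$H_\pm$ and has $t\le0$, which gives $\pm r\ge1/2$.
\end{proof}

\section{Stationary schemes and lower bounds}
\label{s:lower}

In view of Example~\ref{ex:orbit}, the operators have to be evaluated away from
the orbit. We allow arbitrary linear combinations with constant coefficients.

\begin{defn}[\bf stationary scheme]
\label{def:scheme}
A \emph{stationary scheme} with \emph{lifting} $d\ge1$ and $p$ \emph{calls}
generates states $z_n\in X^d$, queries $q_n\in X^p$, answers $u_n\in X^p$ and
outputs $x_n\in X$ by
\begin{equation}
\label{eq:scheme}
\begin{aligned}
q_n&=Cz_n+Du_n,&\qquad u_n^i&=O_iq_n^i\quad(1\le i\le p),\\
z_{n+1}&=Ez_n+Fu_n,& x_n&=hz_n+\tilde hu_n .
\end{aligned}
\end{equation}
Here $C,D,E,F$ are real matrices, $D$ is strictly lower triangular, and
$h,\tilde h$ are real rows. Each $O_i$ is either a \emph{call of $A$}, namely $A$
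or $J_{\gamma_iA}$, or a \emph{call of $B$}, namely $J_{\gamma_iB}$, where
$\gamma_i>0$. The coefficients, the step sizes and the types of the calls do not
depend on $n$, $X$, $A$ or $B$.
\end{defn}

The lower bounds use only the following consequence of universality:
\begin{equation}
\label{eq:H}
\begin{gathered}
\text{for every admissible pair on $\RR$ with $Z_v\neq\varnothing$,}\\
\text{the outputs started from $z_0=0$ converge to a point in $Z_v$.}
\end{gathered}
\end{equation}
We test \eqref{eq:H} on the pairs $(S,0)$ and $(0,S)$, where $S\colon\RR\to\RR$
is firmly nonexpansive. In both arrangements, $Z_v=\RR$ if $S\equiv1$, and
$Z_v=\{w\}$ if $w$ is the only zero of $S$.

Fix one arrangement. A call of the zero operator returns $0$ or its argument, so
it can be absorbed into the matrices. Moreover, $J_{\gamma S}=\Id-\gamma S_\gamma$,
where $S_\gamma:=S\circ J_{\gamma S}$; we also set $S_0:=S$. The scheme therefore
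takes the form \eqref{eq:scheme} with the same $d$, with $p$ equal to the number
of calls of $S$, and with $O_i=S_{\gamma_i}$ for some $\gamma_i\ge0$. We refer to
this as the \emph{reduced scheme}.

\begin{lem}
\label{lem:unbounded}
Suppose that \eqref{eq:H} holds, and run a reduced scheme from $z_0=0$.
\begin{enumerate}
\item\label{u:far} No constant bounds the outputs of all runs whose answers lie
in $[-1,1]$.
\item\label{u:query} If $S\equiv1$, then $(q_n)_\nnn$ and $(z_n)_\nnn$ are
unbounded.
\end{enumerate}
\end{lem}
\begin{proof}
Let $R>0$ and set $S^R:=P_{[-1,1]}(\cdot+R)$. For this operator the answers lie
in $[-1,1]$ and the outputs converge to $-R$. This proves \ref{u:far}.
\ref{u:query}: Note that $S^R_\gamma=1$ on $\left[1+\gamma-R,+\infty\right[$. If
the queries for $S\equiv1$ were bounded, then, by induction on the calls, this
run would coincide with the run for $S^R$ for all large $R$. Its outputs would
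converge to $-R$ for all large $R$, which is impossible. So
$q_n=Cz_n+D\one$ is unbounded, and so is $z_n$.
\end{proof}

The next proof treats the scheme as a linear system in feedback with the
operator, in the manner of \cite{LRP16}.

\begin{theorem}[\bf lower bounds]
\label{thm:lower}
Suppose that a stationary scheme satisfies \eqref{eq:H}, as every universal one
does. Then:
\begin{enumerate}
\item\label{l:lift} Its lifting is at least $2$, whatever the number of calls.
\item\label{l:calls} It has at least two calls of $A$ and at least two calls of
$B$, whatever the lifting.
\end{enumerate}
\end{theorem}
\begin{proof}
We work with a reduced scheme and $z_0=0$.

\ref{l:lift}: Suppose that $d=1$. By Lemma~\ref{lem:unbounded}\ref{u:far}, the
scalar $h$ is nonzero. For $S\equiv1$ the outputs $hz_n+\tilde h\one$ converge.
Hence $(z_n)_\nnn$ converges, contrary to
Lemma~\ref{lem:unbounded}\ref{u:query}.

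\ref{l:calls}: We must show that $p\ge2$ in either arrangement. If $p=0$, the
output is always $0$, which violates \eqref{eq:H}. Suppose that $p=1$, with step
size $\gamma\ge0$. Write $\hat x(t):=\sum_nx_nt^n$, and define $\hat u$ and
$\hat q$ likewise. As formal power series, $\hat x=\Gamma\hat u$ and
$\hat q=\Theta\hat u$, where the rational functions
\[
\Gamma(t):=\tilde h+th(I-tE)^{-1}F,\qquad\Theta(t):=tC(I-tE)^{-1}F
\]
do not depend on $S$. If $(x_n)_\nnn$ converges, then $\hat x(t)$ converges for
$\abs t<1$, and Abel's theorem gives $(1-t)\hat x(t)\to\lim x_n$ as $t\uparrow1$.

First take $S\equiv1$. Then $(1-t)\hat x(t)=\Gamma(t)$, so $\Gamma$ has a finite
limit $\Gamma(1)$. Next take $S=\lambda(\cdot-1)$, where
$\lambda\in\left]0,1\right]$. Then $S_\gamma=\kappa(\cdot-1)$ with
$1/\kappa=\gamma+1/\lambda$. Solving $\hat u=\kappa(\Theta\hat u-(1-t)^{-1})$, we
obtain
\[
\frac{\Gamma(t)}{\Theta(t)-1/\kappa}=(1-t)\hat x(t)\to1
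\qquad\text{as }t\uparrow1 .
\]
Consequently, $\Theta(t)\to\Gamma(1)+\gamma+1/\lambda$. This cannot hold for two
different values of $\lambda$.
\end{proof}

\section{The coupled forward-backward iteration}
\label{s:coupled}

The iteration \eqref{eq:coupled} has lifting $2$ and calls each operator twice.
It can be written as
\begin{equation}
\label{eq:G}
(x_{n+1},y_{n+1})=(x_n,y_n)-G\bM(x_n,y_n),\qquad
G:=\begin{pmatrix}a&-a\\-c&b+c\end{pmatrix}.
\end{equation}
Since $G\one=(0,b)$, the drift required by
Lemma~\ref{lem:unbounded}\ref{u:query} is carried by $y_n$ alone. The last
condition in \eqref{eq:range} says that the larger eigenvalue of $G$ is at most
$3/2$.

\begin{theorem}[\bf the lower bounds are attained]
\label{thm:conv}
Suppose that \eqref{eq:range} holds and that $Z_v\ne\varnothing$. Let
$x_0,y_0\in X$ and iterate \eqref{eq:coupled}. Then:
\begin{enumerate}
\item\label{c:res} $Mx_n\to v$ and $My_n\to v$.
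\item\label{c:weak} $(x_n)_\nnn$ converges weakly to a point in $Z_v$.
\item\label{c:aff} If $A$ and $B$ are affine, then $x_n\to P_{Z_v}x_0$. If, in
addition, $X$ is finite-dimensional, then the rate is linear.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\kappa:=c/a$ and $W:=\diag(\kappa,1)$. The matrix $WG$ is symmetric, so $G$
is self-adjoint for the inner product defined by $W$. Its eigenvalues are at most
$3/2$, so $\frac32W-WG$ is positive semidefinite. In other words,
\begin{equation}
\label{eq:quad}
(\forall r,r'\in X)\qquad
c\norm{r-r'}^2+b\norm{r'}^2\le\tfrac32\big(\kappa\norm r^2+\norm{r'}^2\big).
\end{equation}
Set $r_n:=Mx_n-v$, $r_n':=My_n-v$ and $p_n:=y_n+nbv+\kappa x_n$. Then
\begin{equation}
\label{eq:steps}
x_{n+1}=x_n-a(r_n-r_n'),\qquad p_{n+1}=p_n-br_n' .
\end{equation}
Let $z,z'\in Z_v$. By Lemma~\ref{lem:ray}, $z'_n:=z'-nbv$ lies in $Z_v$. Define
\[
V_n:=V_n(z,z'):=\frac\kappa a\norm{x_n-z}^2+\frac1b\norm{p_n-z'-\kappa z}^2,
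\]
and note that $p_n-z'-\kappa z=(y_n-z_n')+\kappa(x_n-z)$. When $V_{n+1}$ is
expanded by means of \eqref{eq:steps}, the terms in $\innp{x_n-z,r'_n}$ cancel.
Using \eqref{eq:quad}, we get
\begin{align}
V_{n+1}-V_n
&=-2\kappa\innp{x_n-z,r_n}-2\innp{y_n-z'_n,r'_n}
+c\norm{r_n-r_n'}^2+b\norm{r_n'}^2\notag\\
&\le-2\kappa\,\sigma(x_n,z)-2\,\sigma(y_n,z_n')\le0 .
\label{eq:Lyap}
\end{align}

\ref{c:res}: By \eqref{eq:Lyap}, $(V_n)_\nnn$ converges, the sequences
$(x_n-z)_\nnn$ and $(y_n-z_n')_\nnn$ are bounded, and $\sigma(x_n,z)$ and
$\sigma(y_n,z'_n)$ tend to $0$. Lemma~\ref{lem:slack} yields $r_n\to0$ and
$r_n'\to0$.

\ref{c:weak}: We use a variant of Opial's argument. Let $z_1$ and $z_2$ be weak
sequential cluster points of the bounded sequence $(x_n)_\nnn$. They lie in $Z_v$
by \ref{c:res} and Fact~\ref{f:basic}\ref{f:demi}. Up to terms independent of
$n$, the convergent sequences $V_n(z_1,z_1)-V_n(z_1,z_2)$ and
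$V_n(z_1,z_1)-V_n(z_2,z_1)$ equal
\[
\frac2b\innp{p_n,z_2-z_1}\qquad\text{and}\qquad
\frac{2\kappa}a\innp{x_n,z_2-z_1}+\frac{2\kappa}b\innp{p_n,z_2-z_1}.
\]
Hence $\innp{x_n,z_2-z_1}$ converges. Its limit equals both $\innp{z_1,z_2-z_1}$
and $\innp{z_2,z_2-z_1}$, so $z_1=z_2$.

\ref{c:aff}: Fix $z\in Z_v$ and write $Mx=v+Q(x-z)$, where $Q$ is bounded, linear
and monotone. Then $Z_v=z+\ker Q$, and $Qv=0$ by Lemma~\ref{lem:ray}. The vectors
$w_n:=(x_n-z,\,y_n+nbv-z)$ satisfy
\begin{equation}
\label{eq:L}
w_{n+1}=Lw_n,\qquad L(w^1,w^2):=(w^1,w^2)-G(Qw^1,Qw^2).
\end{equation}
Equip $X^2$ with the equivalent Hilbert norm whose square is
$\frac\kappa a\norm{w^1}^2+\frac1b\norm{w^2+\kappa w^1}^2$. Since $w_0$ is
arbitrary, \eqref{eq:Lyap} with $z'=z$ shows that $L$ is nonexpansive. By
\ref{c:res}, $w_n-w_{n+1}\to0$. Fact~\ref{f:basic}\ref{f:linear} shows that
$(x_n)_\nnn$ converges strongly, and its limit lies in $Z_v$ by \ref{c:weak}.
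Monotonicity gives $\ker Q=\ker Q^*$, and therefore
$x_n-x_0\in\ran Q\subseteq(\ker Q)^\perp$. So the limit is $P_{Z_v}x_0$. Finally,
if the powers of a matrix converge, then they do so at a linear rate.
\end{proof}

\begin{example}
The choice $a=b=c=1/2$ satisfies \eqref{eq:range} and gives
\begin{equation}
x_{n+1}=\tfrac12(x_n+Tx_n)+\tfrac12(y_n-Ty_n),\qquad
y_{n+1}=Ty_n+\tfrac12(x_n-Tx_n).
\end{equation}
\end{example}

\begin{rem}[\bf two arbitrary maximally monotone operators]
Suppose that $A$ and $B$ are only maximally monotone. The Douglas--Rachford
operator $\TDR:=\Id-J_A+J_B(2J_A-\Id)$ is firmly nonexpansive, so it is the
forward-backward operator of the admissible pair $(\Id-\TDR,0)$. Let $v$ be its
minimal displacement vector, and suppose that $(A,B)$ has a normal solution;
equivalently, $v\in\ran(\Id-\TDR)$ \cite[Proposition~3.3]{BHM14}. With
$M=\Id-\TDR$, Theorem~\ref{thm:conv} gives $Mx_n\to v$ and
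$x_n\rightharpoonup\bar x$, where $M\bar x=v$. The point $\bar p:=J_A\bar x$
satisfies $\bar x-\bar p\in A\bar p$ and $v+\bar p-\bar x\in B(\bar p-v)$, so it
is a normal solution. If $X$ is finite-dimensional, then $J_Ax_n\to\bar p$. This
is a simultaneous approximation of the kind asked for in
\cite[Section~3.4]{BHM14}.
\end{rem}

\section{The necessity of feedback}
\label{s:feedback}

We now show that \eqref{eq:coupled} is not universal if $a,b>0$ and $c\le0$. The
drift takes $y_n$ far away from $x_n$. We build an operator that rotates about a
ray of normal solutions, at one speed near $x_n$ and at another speed near $y_n$,
and we tune the two speeds to resonance. The first lemma shows that a slow change
of speed is compatible with firm nonexpansiveness. We identify $\RR^3$ with
$\RR\times\CC$ and set
\[
e:=(1,0),\qquad U:=\{(s,\xi)\in\RR\times\CC\mid s>0,\ \abs\xi\le s\}.
\]

\begin{lem}
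\label{lem:twist}
Let $\mu,\Omega>0$, and let $\omega\colon\left]0,+\infty\right[\to\RR$ be
continuously differentiable with $\abs{\omega'(s)}\le\mu/(2s)$ and
$\abs{\mu+\ii\omega(s)}\le\Omega$ for all $s>0$. Set
\begin{equation}
N(s,\xi):=\Big(-\frac{\mu\abs\xi^2}{2s},\ \big(\mu+\ii\omega(s)\big)\xi\Big).
\end{equation}
If $0<\varepsilon\le\mu/(32\Omega^2)$, then $\varepsilon N$ is firmly
nonexpansive on $U$.
\end{lem}
\begin{proof}
Let $(s,\xi)\in U$, let $\zeta=(\alpha,u)\in\RR\times\CC$ and set
$\rho:=\alpha\xi/s$. The derivative of $N$ at $(s,\xi)$ in the direction $\zeta$
is
\[
N'\zeta=\Big(\mu\innp{\xi/s,\ \rho/2-u},\
\big(\mu+\ii\omega(s)\big)u+\ii s\omega'(s)\rho\Big).
\]
Each component has modulus at most $\Omega(\abs\rho+\abs u)$, so
$\norm{N'\zeta}^2\le4\Omega^2(\abs\rho^2+\abs u^2)$. On the other hand,
\begin{align*}
\innp{N'\zeta,\zeta}
&=\tfrac\mu2\abs\rho^2+\innp{(-\mu+\ii s\omega'(s))\rho,u}+\mu\abs u^2\\
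&\ge\mu\big(\tfrac12\abs\rho^2-\tfrac{\sqrt5}2\abs\rho\abs u+\abs u^2\big)
\ge\tfrac\mu8\big(\abs\rho^2+\abs u^2\big),
\end{align*}
because $\frac38\abs\rho^2+\frac78\abs u^2\ge\frac{\sqrt{21}}4\abs\rho\abs u$.
Thus $\innp{N'\zeta,\zeta}\ge\varepsilon\norm{N'\zeta}^2$ throughout the convex
set $U$. Given $x,y\in U$, take $\zeta=x-y$ and integrate along the segment from
$y$ to $x$. Jensen's inequality yields
$\innp{Nx-Ny,x-y}\ge\varepsilon\norm{Nx-Ny}^2$.
\end{proof}

\begin{lem}[\bf arbitrarily large amplification in $\RR^3$]
\label{lem:block}
Suppose that $a>0$, $b>0$ and $c\le0$. Let $R>0$ and set $z:=(0,-1)$. Then there
is a firmly nonexpansive $A\colon\RR^3\to\RR^3$ such that $A(z+te)=-e$ for all
$t\ge0$, and such that \eqref{eq:coupled} with $M=A$ and $x_0=y_0=0$ satisfies
$\sup_n\norm{x_n}\ge R$.
\end{lem}
\begin{proof}
\emph{Step 1: the two speeds.}
Let $G$ be as in \eqref{eq:G}. Set $\omega_0:=\abs{b+c}$, $\omega_1:=a$ and
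\[
K:=G\diag(\omega_0,\omega_1)
=\begin{pmatrix}a\abs{b+c}&-a^2\\-c\abs{b+c}&a(b+c)\end{pmatrix}.
\]
Let $\chi$ be half the trace of $K$ and set $K':=K-\chi I$. Then
\[
\det K'=\begin{cases}
-a^2c(b+c),&\text{if }b+c\ge0;\\
a^2b\abs{b+c},&\text{if }b+c<0 .
\end{cases}
\]
Hence $\det K'=\nu^2$ for some $\nu\ge0$. As $K'$ has trace zero,
$(K')^2=-\nu^2I$, and so
\[
\exp(-\ii\tau K)=\exp(-\ii\tau\chi)
\Big(\cosh(\nu\tau)I-\ii\,\frac{\sinh(\nu\tau)}\nu K'\Big),
\]
where the quotient is read as $\tau$ if $\nu=0$. Consider the modulus of the
first entry of $\exp(-\ii\tau K)\one$. If $\nu>0$, it is at least
$\cosh(\nu\tau)$. If $\nu=0$, then $b+c\ge0$, the first entry of $K'\one$ is
$-a^2$, and the modulus is at least $a^2\tau$. We can therefore choose first
$\tau>0$ and then, by continuity, $\mu\in\left]0,1\right]$ such that
\begin{equation}
\label{eq:big}
\abs{(\exp(-\tau H)\one)_1}>R+1,\qquad\text{where }
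H:=G\diag(\mu+\ii\omega_0,\mu+\ii\omega_1).
\end{equation}

\emph{Step 2: the operator.}
With $\norm G$ denoting the spectral norm, set
\[
\Omega:=\max_{j\in\{0,1\}}\abs{\mu+\ii\omega_j},\qquad
r:=\sqrt2\exp(\tau\Omega\norm G),\qquad L:=2r(1+\tau\norm G).
\]
Because $\int^\infty ds/s=+\infty$, there exist $L'>2L$ and a monotone
continuously differentiable function $\omega$ that equals $\omega_0$ on
$\left]0,2L\right]$, equals $\omega_1$ on $\left[L',+\infty\right[$, and
satisfies $\abs{\omega'(s)}\le\mu/(2s)$. All these data are now fixed.

Let $m$ be a large integer and set $\varepsilon:=\tau/m$. By
Lemma~\ref{lem:twist} and Fact~\ref{f:basic}\ref{f:ext}, there is a firmly
nonexpansive $\tilde A\colon\RR^3\to\RR^3$ that agrees with $-e+\varepsilon N$ on
$U$. Note that $\tilde A(s,0)=-e$ for all $s>0$.

\emph{Step 3: the iterates.}
Run \eqref{eq:coupled} with $M=\tilde A$ from $x_0=y_0=(L,1)$, and write
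$x_n=(s_n,\xi_n)$ and $y_n=(t_n,\eta_n)$. If $x_n,y_n\in U$, then
\begin{subequations}
\label{eq:dyn}
\begin{align}
(\xi_{n+1},\eta_{n+1})
&=\Big(I-\varepsilon G\diag\big(\mu+\ii\omega(s_n),\mu+\ii\omega(t_n)\big)\Big)
(\xi_n,\eta_n),\label{eq:dyn:a}\\
(s_{n+1},t_{n+1})
&=(s_n,t_n)+(0,b)+\varepsilon G
\Big(\frac{\mu\abs{\xi_n}^2}{2s_n},\frac{\mu\abs{\eta_n}^2}{2t_n}\Big).
\label{eq:dyn:b}
\end{align}
\end{subequations}
We claim that, for $0\le n\le m$,
\begin{equation}
\label{eq:ind}
\begin{gathered}
\norm{(\xi_n,\eta_n)}\le\sqrt2\,(1+\varepsilon\Omega\norm G)^n\le r,\\
\norm{(s_n-L,\ t_n-L-nb)}\le n\varepsilon\norm Gr\le L/2 .
\end{gathered}
\end{equation}
This is clear for $n=0$. If it holds for some $n<m$, then $s_n,t_n\ge L/2\ge r$,
so $x_n,y_n\in U$. The vector multiplied by $\varepsilon G$ in \eqref{eq:dyn:b}
then has norm at most $r$, and \eqref{eq:dyn} gives \eqref{eq:ind} for $n+1$.

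By \eqref{eq:ind}, $s_n\le2L$ and $t_n\ge nb$ for $n\le m$. Hence the matrix in
\eqref{eq:dyn:a} equals $I-\varepsilon H$ for $n_0\le n\le m$, where
$n_0:=\lceil L'/b\rceil$ does not depend on $m$. The first $n_0$ steps move
$(\xi_n,\eta_n)$ by at most $n_0\varepsilon\Omega\norm Gr$ in total. Therefore, as
$m\to\infty$,
\[
(\xi_m,\eta_m)=\Big(I-\frac\tau mH\Big)^{m-n_0}\big(\one+O(1/m)\big)
\to\exp(-\tau H)\one .
\]
By \eqref{eq:big}, for large $m$ we have $\norm{x_m-x_0}\ge\abs{\xi_m-1}\ge R$.
The translate $A:=\tilde A(\cdot+(L,1))$ has the required properties.
\end{proof}

\begin{theorem}[\bf divergence without positive coupling]
\label{thm:feedback}
Suppose that $a>0$, $b>0$ and $c\le0$. Then there is an admissible pair $(A,0)$
on $\ell^2$ with $Z_v\ne\varnothing$ for which the sequence $(x_n)_\nnn$
generated by \eqref{eq:coupled} from $x_0=y_0=0$ is unbounded.
\end{theorem}
\begin{proof}
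Regard $\ell^2$ as the Hilbert sum of copies of $\RR^3$ indexed by $k\ge1$. Let
$A_k$ be given by Lemma~\ref{lem:block} with $R=4^k$, and set
\[
A(x^k)_{k\ge1}:=\big(2^{-k}A_k(2^kx^k)\big)_{k\ge1},\qquad
\mathbf z:=(2^{-k}z)_{k\ge1},\qquad\mathbf e:=(2^{-k}e)_{k\ge1}.
\]
Since $\norm{2^{-k}A_k(2^kx^k)+2^{-k}e}\le\norm{x^k-2^{-k}z}$, the map $A$ takes
values in $\ell^2$. It is firmly nonexpansive because each block is. With $B=0$
we have $M=A$, and $M(\mathbf z+t\mathbf e)=-\mathbf e$ for all $t\ge0$.
Lemma~\ref{lem:ray} gives $\mathbf z\in Z_v$. The $k$th block of $x_n$ is
$2^{-k}$ times the corresponding iterate for $A_k$. Hence
$\sup_n\norm{x_n}\ge2^k$ for every $k$.
\end{proof}

\begin{rem}[\bf affine problems do not reveal the failure]
Suppose that $c=0$, that $a$ and $b$ are distinct numbers in
$\left]0,3/2\right[$, and that $(A,B)$ is affine with $Z_v\neq\varnothing$. Then
$G$ is diagonalizable, so the operator $L$ in \eqref{eq:L} is similar to the
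direct sum of $\Id-aQ$ and $\Id-bQ$. Both are averaged by
Lemma~\ref{lem:slack}, so their powers converge pointwise to points in $\ker Q$.
Thus $(x_n)_\nnn$ converges strongly to a normal solution. For these parameters,
an example as in Theorem~\ref{thm:feedback} has to be nonlinear.
\end{rem}

\section{The minimal parallel schemes}
\label{s:class}

Consider a stationary scheme with lifting $2$ that evaluates $T$ at two linear
functions of its state and outputs a linear function of its state. Because
$T=\Id-M$, it has the form
\begin{equation}
\label{eq:parallel}
q_n=Cz_n,\qquad z_{n+1}=Ez_n+F\bM q_n,\qquad x_n=hz_n,
\end{equation}
where $C,E,F\in\RR^{2\times2}$ and $h\in\RR^{1\times2}$.

\begin{theorem}[\bf classification]
\label{thm:class}
The following are equivalent:
\begin{enumerate}
\item\label{k:univ} The scheme \eqref{eq:parallel} is universal.
\item\label{k:form} There is a row $h'$, linearly independent of $h$, such that
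in the variables $x_n=hz_n$ and $y_n=h'z_n$ the scheme is the coupled iteration
\eqref{eq:coupled} with parameters satisfying \eqref{eq:range}.
\end{enumerate}
\end{theorem}
\begin{proof}
``\ref{k:form}$\Rightarrow$\ref{k:univ}'': This is Theorem~\ref{thm:conv}.

``\ref{k:univ}$\Rightarrow$\ref{k:form}'': Taking $B=0$, we may use any firmly
nonexpansive map as $M$. On $\RR$, \eqref{eq:parallel} is then a reduced scheme,
so Lemma~\ref{lem:unbounded} applies. Steps 1 and 2 take place on $\RR$.

\emph{Step 1: the recursion for the output.}
Clearly $h\ne0$. For $M\equiv1$ and $z_0=0$, both $hz_n$ and
$hEz_n=x_{n+1}-hF\one$ converge, while $(z_n)_\nnn$ is unbounded. Hence
$hE=\vartheta h$ for some $\vartheta\in\RR$, and
$x_{n+1}=\vartheta x_n+hF\bM q_n$. Taking $M=0$ and $x_0=1$ shows that
$-1<\vartheta\le1$. Lemma~\ref{lem:unbounded}\ref{u:far} excludes both
$\abs\vartheta<1$ and $hF=0$. So $\vartheta=1$, and the test $M\equiv1$ gives
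$hF\one=0$. Thus there is $a\ne0$ such that
\begin{equation}
\label{eq:xrec}
x_{n+1}=x_n-a(Mq_n^1-Mq_n^2).
\end{equation}

\emph{Step 2: the queries as state variables.}
Set $\delta_n:=q_n^1-q_n^2$. For the test $M=\lambda(\cdot-w)$, where
$\lambda\in\left]0,1\right]$ and $w\in\RR$, equation \eqref{eq:xrec} reads
$x_{n+1}=x_n-a\lambda\delta_n$. If $\delta$, as a linear function of the state,
were a multiple of $x$, then $z_0=0$ would give $x_n\equiv0$ for every $w$. Hence
$(x,\delta)$ are coordinates on the state space, and we can write
\begin{gather*}
q^1_n=\alpha x_n+\beta\delta_n,\qquad q^2_n=\alpha x_n+(\beta-1)\delta_n,\\
\delta_{n+1}=\theta\delta_n+\theta'x_n+f_1Mq_n^1+f_2Mq^2_n .
\end{gather*}
In this test, $x_n\to w$ and therefore $\delta_n\to0$, from every starting state.
For $w=1$, passing to the limit gives $\theta'+\lambda(f_1+f_2)(\alpha-1)=0$ for
all $\lambda\in\left]0,1\right]$. So $\theta'=0$ and $(f_1+f_2)(\alpha-1)=0$. For
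$w=0$, we see that $E+\lambda FC$ has spectral radius less than $1$. Since
$\theta$ is an eigenvalue of $E$, letting $\lambda\downarrow0$ gives
$\abs\theta\le1$.

Now take $M\equiv1$ and $z_0=0$. Then $x_n\equiv0$ and
$\delta_{n+1}=\theta\delta_n+f_1+f_2$. By
Lemma~\ref{lem:unbounded}\ref{u:query}, $(\delta_n)_\nnn$ is unbounded. This
forces $\theta=1$ and $f_1+f_2\ne0$, and then $\alpha=1$. Consequently, $E=I$,
the matrix $C$ is invertible, and with $G:=-CF$ the scheme becomes
\begin{equation}
q_{n+1}=q_n-G\bM q_n,\qquad x_n=(1-\beta)q_n^1+\beta q_n^2 .
\end{equation}
By \eqref{eq:xrec}, the row sums $b_1,b_2$ of $G$ satisfy
$(1-\beta)b_1+\beta b_2=0$.

\emph{Step 3: one row sum is zero and the other is positive.}
We rule out the alternatives.

\emph{Case 1:} $b_1>0$ and $b_2>0$. Apply Lemma~\ref{lem:escape} with a strip of
half-width $1/(2\abs{1-\beta}+2\abs\beta)$. The second coordinate of $x_n$ is
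then always at least $1/2$, whereas $Z_v=\RR_+\times\RR_-$.

\emph{Case 2:} $b_1\le0$ and $b_2\le0$. On $\RR$, take $M=P_{[0,1]}$ and
$q_0=(1,1)$. Then $q_n^i=1-nb_i\ge1$ and $x_n\equiv1$, whereas $Z_v=\RR_-$.

\emph{Case 3:} $b_1b_2<0$, say $b_1>0>b_2$. Choose $\varepsilon>0$ so small that
the entries of $G(1,1+\varepsilon)$ have the signs of $b_1$ and $b_2$. On $\RR$,
take $M=1+P_{[0,\varepsilon]}$ and $q_0=(0,\varepsilon)$. By induction,
$q_n^1\le0$ and $q_n^2\ge\varepsilon$. Then \eqref{eq:xrec} gives
$x_n=x_0+na\varepsilon$, which diverges although $Z_v=\RR_-$.

After relabelling the queries if necessary, we have $b_1=0<b_2=:b$. Then
$\beta=0$, so $x_n=q_n^1$. With $y_n:=q_n^2$, the scheme is \eqref{eq:G} for some
$a\ne0$ and $c\in\RR$.

\emph{Step 4: the eigenvalues of $G$.}
The following test reflects the tightness of the averagedness constant $2/3$
established in \cite{HRY20}. Let $X=\CC$, let $\tau\in\RR\smallsetminus\{0\}$,
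and set $B:=\ii\tau\Id$ and $A:=\Id-J_B$. Then $Z_v=\{0\}$, and $M$ is
multiplication by
\[
m_\tau:=1-(1+\ii\tau)^{-2}=2\ii\tau+3\tau^2+O(\tau^3).
\]
Let $\lambda\in\CC$ be an eigenvalue of $G$, with eigenvector
$(x_0,y_0)\in\CC^2$. Since $a\ne0$, we have $x_0\ne0$. The outputs
$x_n=(1-\lambda m_\tau)^nx_0$ tend to $0$, so
\[
1>\abs{1-\lambda m_\tau}^2
=1+4\tau\operatorname{Im}\lambda
+\big(4\abs\lambda^2-6\operatorname{Re}\lambda\big)\tau^2+O(\tau^3).
\]
Letting $\tau\to0$ from both sides shows that $\lambda$ is real and that
$0<\lambda\le3/2$. This gives the last condition in \eqref{eq:range}. It also
gives $ab=\det G>0$, and hence $a>0$.

\emph{Step 5.} Since $a>0$ and $b>0$, Theorem~\ref{thm:feedback} yields $c>0$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:lower} applies to all stationary schemes, whereas
Theorem~\ref{thm:class} concerns the form \eqref{eq:parallel}. We have not
classified the schemes in which one evaluation of $T$ uses the result of the
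other, or in which $A$ and $J_B$ are combined in another way. Step 5 is the only
step that uses infinite dimensions, and we leave open whether $c>0$ is already
forced by finite-dimensional problems.
\end{rem}

\end{document}
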